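# The Price of Distribution Shift in Decision Pretraining: A Tight Trade-off Between Samples, Context Length and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model trained to predict optimal actions from interaction histories approximates Thompson sampling. The guarantee of Lin, Bai and Mei for this method contains a distribution ratio that may be exponentially large, and they ask when it can be avoided. We determine the cost of distribution shift, up to logarithmic factors, for $A$-armed Bernoulli bandits with horizon $T$. Suppose that data are gathered in $r$ adaptive rounds, each with $n$ labelled trajectories of length $L\ge T$. Once $n$ exceeds a fixed polynomial, the best worst-case ratio between the regret of the pretrained model and that of Thompson sampling with the true prior is
$$\widetilde\Theta\Big(1+\frac{AT}{L\,r^2\log n}\Big).$$
The lower bound covers every context algorithm and every training objective. On its instances, pretraining does not improve on the order $\sqrt{AT}$ attainable with no pretraining. The upper bound uses the usual log-likelihood and involves no distribution ratio. In particular, when $L=T$, a single round needs $\exp(\widetilde\Theta(A))$ trajectories, and a polynomial sample size needs $\widetilde\Theta(\sqrt A)$ rounds.

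## 1 Introduction

Transformers can be pretrained to act as reinforcement learning algorithms, adapting to a new environment through their context alone (Laskin et al., 2022; Lee et al., 2023). The Decision-Pretrained Transformer (DPT) does so by predicting the optimal action from a history collected by a *context algorithm*. The ideal predictor is Thompson sampling under the pretraining prior. When that prior is structured, its regret can be far below that of any general-purpose algorithm.

Lin, Bai and Mei (2023, Theorem 6) gave a finite-sample guarantee. For a realizable class with covering number $\mathcal N$, the reward gap to Thompson sampling after $n$ trajectories is $\widetilde O(T^2\sqrt{\mathcal R\log\mathcal N/n})$. The *distribution ratio* $\mathcal R$ is one plus the $\chi^2$-divergence between the trajectory laws of Thompson sampling and the context algorithm. They point out that $\mathcal R$ can be exponential, suggest adding trajectories from algorithms that resemble the expert, and ask for structural conditions that remove this dependence.

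A stationary bandit is the natural first candidate, since it has no states and every arm is always available. The difficulty is that Thompson sampling depends on the unknown prior, so data resembling it must be obtained through earlier training. This leads to our question:

> *How many trajectories, of what length, and gathered in how many rounds, does pretraining need in order to compete with Thompson sampling?*

We show that the single quantity $AT/(Lr^2\log n)$ decides the answer. The sample size enters logarithmically, the context length linearly, and the number of rounds quadratically.

**Summary of contributions and paper outline**

- We extend the supervised pretraining framework to several rounds of data collection (Section 2).
- We prove lower and upper bounds that match up to logarithmic factors in all parameters (Section 3.1). They show that the exponential cost of one-round pretraining is information-theoretic, and that $\widetilde\Theta(\sqrt A)$ rounds remove it.
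- We show that when labels are estimated from the trajectories, as in approximate DPT, the one-round lower bound persists for any number of rounds (Section 3.2).
- Technically, we build priors under which Thompson sampling follows a chain of pointers that pretraining can uncover only one link per round (Section 4.1). Conversely, we show that under every prior, $r$ epochs of prefetched rewards cover a number of Thompson sampling steps that is quadratic in $r$ (Section 4.2).

### 1.1 Related work

**Distribution shift in decision pretraining.** The closest work is Lin, Bai and Mei (2023). Wang et al. (2024) respond to the distribution ratio by retraining on the model's own trajectories. Their generalization bound retains distances between trajectory laws and does not bound the number of retraining rounds. Y. Lin et al. (2026) use Bellman targets under coverage assumptions. Our lower bound applies to both approaches. We know of no earlier lower bound for supervised pretraining that holds for all context algorithms.

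**Interactive imitation learning.** Forward training (Ross and Bagnell, 2010) fits one policy per time step and uses $T$ rounds. DAgger (Ross et al., 2011) and its log-loss version (Foster et al., 2024) reduce imitation to online learning, and Li and Zhang (2022) study the number of interaction rounds. We borrow the stagewise structure of forward training. For polynomial sample sizes, our number of rounds depends on the horizon only through logarithms.

**Thompson sampling.** Simchowitz et al. (2021) prove tight bounds on sensitivity to the prior and apply them to meta-learning. Their lower bound already uses an arm that reveals the optimal one. Liu and Li (2016) use a martingale property of the posterior to study the same sensitivity. Karbasi et al. (2021) batch Thompson sampling by doubling pull counts, with $O(A\log T)$ batches, and our epochs adapt their rule. Their batches lie within one environment, whereas our rounds concern learning the prior across environments.

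**Other techniques.** Revealing one layer per round is a standard route to adaptivity lower bounds (Nisan and Wigderson, 1993; Balkanski and Singer, 2018). Replaying logged rewards goes back to Li et al. (2011) and Mandel et al. (2015). Our selection rule is an empirical form of performative stability (Perdomo et al., 2020), and its analysis follows the classical Hellinger analysis of maximum likelihood (van de Geer, 2000).

## 2 Framework for pretraining in rounds

An environment is a vector $\mu\in(0,1)^A$ of Bernoulli means. Its optimal arm is $a^*$, with ties broken by a fixed rule. Environments are drawn from an unknown prior $\Lambda$.

**Algorithms and regret.** An algorithm $\pi$ maps a history $D_{t-1}=(a_1,R_1,\dots,a_{t-1},R_{t-1})$ of arms and rewards to a distribution $\pi(\cdot\mid D_{t-1})$ over arms. Its regret is
$$\mathrm{Reg}_\Lambda(\pi)=\mathbb E\sum_{t=1}^T(\mu_{a^*}-\mu_{a_t}).$$
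Thompson sampling is the algorithm $\mathrm{TS}_\Lambda(a\mid D)=\mathbb P_\Lambda(a^*=a\mid D)$. This posterior does not depend on which algorithm collected $D$.

**Definition 1 (Learner).** An *$(r,n,L)$-learner* works in $r$ rounds. In each round it chooses $n$ context algorithms, using the data from earlier rounds. Each runs for $L$ steps in a fresh environment drawn from $\Lambda$. The learner then sees the $n$ trajectories and the optimal arm of each environment. After the last round it outputs an algorithm $\widehat\pi$.

DPT as analyzed by Lin, Bai and Mei is a $(1,n,T)$-learner. We place no restriction on computation or on the form of $\widehat\pi$. For the upper bound, the learner receives a model class.

**Assumption A (Approximate realizability).** The class $\{\pi_\theta\}_{\theta\in\Theta}$ consists of $\mathcal N$ algorithms with positive action probabilities. There are $\theta^*\in\Theta$ and $\varepsilon\in[0,1]$ such that $\mathrm{TS}_\Lambda(a\mid D)\le e^{\varepsilon}\pi_{\theta^*}(a\mid D)$ for all arms $a$ and all histories $D$ of length less than $T$.

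An infinite class can be replaced by a $\rho$-cover of its log-probabilities, which adds $\rho$ to $\varepsilon$. For transformers, Lin, Bai and Mei bound the logarithm of the cover size by a polynomial in the model size and $\log(1/\rho)$.

**Conventions.** Throughout, we assume
$$A\ge2,\qquad 100A\log T\le T\le L,\qquad 1\le r\le T,\qquad T\ge2.$$
The letters $c,C$ denote positive universal constants that may change between occurrences. A tilde hides powers of $\log T$.

## 3 Statistical analysis of pretraining in rounds

### 3.1 Main result

Define
$$\phi=\frac{AT}{L\,r^2\log n}.$$

**Theorem 2 (Lower bound).** Suppose that $n\ge T$ and $\phi\ge C\log^3T$. There is a family of at most $A^A$ priors with the following properties.

(a) Every prior $\Lambda$ in the family satisfies
$$\mathrm{Reg}_\Lambda(\mathrm{TS}_\Lambda)\le \frac{C\log^3T}{\phi}\sqrt{AT}.$$

(b) For every $(r,n,L)$-learner, including one that knows the family, some prior $\Lambda$ in the family satisfies
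$$\mathbb E\,\mathrm{Reg}_\Lambda(\widehat\pi)\ge\frac{\sqrt{AT}}{256}.$$

**Theorem 3 (Upper bound).** Fix a class of size $\mathcal N$, and suppose that $n\ge CT^{10}\log^2(T\mathcal N)$. There is an $(r,n,L)$-learner such that, for every prior satisfying Assumption A with $\varepsilon\le cT^{-5}$,
$$\mathbb E\,\mathrm{Reg}_\Lambda(\widehat\pi)\le\big(5+C\phi\log^4T\big)\,\mathrm{Reg}_\Lambda(\mathrm{TS}_\Lambda)+1.$$

The proofs are in Appendices C and D.

The two theorems concern the same problem. The Thompson samplers of the hard family, each mixed with an arbitrarily small amount of uniform play, satisfy Assumption A with $\log\mathcal N\le A\log A$. Moreover, the bound in Theorem 2(a) is at least one, since $\phi\le A$. So whenever both theorems apply, any guarantee of the form $\kappa\,\mathrm{Reg}_\Lambda(\mathrm{TS}_\Lambda)+1$ with $\kappa\geq1$ requires $\kappa\ge c\phi/\log^3T$. The optimal factor is therefore $\widetilde\Theta(1+\phi)$.

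### 3.2 Implications in special cases

Here we take $\log\mathcal N$ to be polynomial in $T$ and at least $A\log A$. We ask what is needed for a constant regret ratio in the worst case.

**Decision-Pretrained Transformer.** With $r=1$ and $L=T$, the sample complexity is $\exp(\widetilde\Theta(A))$. For example, let $A$ be of order $T/\log T$ and let $n$ be any fixed power of $T$. On the hard family, Thompson sampling has polylogarithmic regret, while every learner has worst-case regret $\Omega(T/\sqrt{\log T})$. Thus $\mathcal R$ in the theorem of Lin, Bai and Mei cannot be replaced by a polynomial in $T$, $A$ and $\log\mathcal N$. This remains true if the data include trajectories from any no-regret algorithm chosen without knowing the prior.

**Long pretraining contexts.** With one round and polynomial $n$, the necessary and sufficient context length is $L=\widetilde\Theta(AT)$. Up to logarithms, nothing improves on pulling every arm $T$ times.

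**Retraining on self-generated data.** With $L=T$ and $r$ rounds, the logarithm of the sample complexity is $\widetilde\Theta(1+A/r^2)$. For a polynomial sample size, $\widetilde\Theta(\sqrt A)$ rounds are necessary and sufficient.

**Approximate DPT.** In this variant the labels are computed from the trajectory, so they carry no further information about the environment. The quadratic benefit of rounds then disappears.

**Proposition 4.** The statement of Theorem 2, with $\phi=AT/(L\log n)$, holds for learners that never observe $a^*$ and collect $n$ trajectories in total, even if they change the context algorithm after every trajectory.

The proof is in Appendix C.5.

## 4 Constructions

### 4.1 Hard priors

Set
$$m=2r,\qquad k=\lceil\log(128rnA^3)\rceil,\qquad q=\lfloor\log_2A\rfloor-1,\qquad K=qk,$$
$$\gamma=\frac1{100}\sqrt{\frac AL},\qquad \Delta=\frac1{16}\sqrt{\frac AT},\qquad 0<\eta\le\frac{\gamma}{2T}.$$
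Under the hypotheses of Theorem 2, we have $k\le C\log n$ and $A\ge\max\{16,4mK\}$. Let $d\ge0$ be the largest integer with $P:=m2^dK\le A/4$. Then $P>A/8$, $d\le q$, and $A/4<2^q\le A/2$.

**Arms.** There are $2^q$ *prize arms*, indexed by $w\in\{\pm1\}^q$. There are also $P$ *pairs*, where pair $i$ consists of the arms $(i,+1)$ and $(i,-1)$. All remaining arms are spare. For $x\in\{\pm1\}^P$, the base environment $\mu^x$ gives arm $(i,\xi)$ the mean $(1+\gamma\xi x_i)/2$. It gives every other arm the mean $1/2$.

**The pointer chain.** A prior is indexed by a mask $\omega\in\{\pm1\}^q$ and a bijection
$$\sigma:[m]\times\{\pm1\}^d\times[q]\times[k]\to[P].$$
Fixing the first one, two or three arguments of $\sigma$ gives a set of pairs called a *layer*, a *group* or a *block*, respectively. A group has $K$ pairs and a block has $k$.

Given $x$, start from $z_1=(1,\dots,1)$. For $j=1,\dots,m$, let $S_j(x)$ be the group $(j,z_j)$, and define $y_j\in\{\pm1\}^q$ by
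$$y_j(h)=\prod_{v=1}^k x_{\sigma(j,z_j,h,v)}.$$
Let $z_{j+1}$ consist of the first $d$ coordinates of $y_j$. Finally, put $S(x)=\bigcup_jS_j(x)$, and let $f(x)$ be the coordinatewise product of $\omega$ and $y_m$.

**The prior $\Lambda_{\sigma,\omega}$.** Draw $x$ uniformly. Then raise one arm of $\mu^x$ in one of two equally likely ways.

- *Prize environment:* add $\Delta$ to the mean of the prize arm $f(x)$.
- *Guide environment:* draw $i$ uniformly from $S(x)$ and add $\eta$ to the mean of $(i,x_i)$.

In both cases the raised arm is the unique optimal arm, and every gap is at most $2\Delta$.

Guide environments make Thompson sampling follow the chain. The current group holds about a $1/m$ share of the posterior mass on pairs, so reading it takes about $mK/\gamma^2$ steps. Reading all $m$ groups gives the quadratic dependence on $r$.

**Lemma 5 (Thompson sampling follows the chain).** For every $\Lambda=\Lambda_{\sigma,\omega}$,
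$$\mathrm{Reg}_\Lambda(\mathrm{TS}_\Lambda)\le C\Delta\, m^2K\gamma^{-2}\log^2T.$$

A context algorithm can read only a small fraction of the bits. If it does not know the blocks of a layer, it is exponentially unlikely to read an entire block. Labels beyond that layer then look uniform.

To make this precise, define a *truncated prior* $\Lambda^j_\sigma$. Draw $x$ uniformly. With probability $1/2$, raise a uniformly random prize arm. Otherwise draw $j'$ uniformly from $[m]$ and raise $(i,x_i)$, where $i$ is uniform in $S_{j'}(x)$ if $j'\le j$, and uniform in the whole layer $j'$ if $j'>j$. This prior depends only on $\sigma_{\le j}$, the restriction of $\sigma$ to its first $j$ layers.

**Lemma 6 (One layer per round).** Fix $j\le r$, the mask $\omega$, the restriction $\sigma_{\le j-1}$, and a context algorithm. Complete $\sigma$ uniformly at random. The total variation distance between the laws of $(D_L,a^*)$ under $\Lambda_{\sigma,\omega}$ and $\Lambda^j_\sigma$ has expectation at most $2A^3e^{-k}$.

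### 4.2 Pretraining by replay

The learner has two integer parameters: $k\ge0$ and a horizon $1\le H\le\min\{T,L/4\}$. Put $b=\lfloor L/(4A)\rfloor$. Our conventions give $b\ge12\log T$ and $b\ge L/(8A)$. Write $N_t(a)$ for the number of pulls of arm $a$ in $D_t$.

**Epochs.** Let $\tau_0=0$. Let $\tau_j$ be the first time $t\in(\tau_{j-1},H]$ at which $k+1$ arms satisfy
$$N_t(a)\ge2N_{\tau_{j-1}}(a)+b, \tag{1}$$
and let $\tau_j=H$ if there is no such time. Epoch $j$ is the interval $(\tau_{j-1},\tau_j]$. Whether step $t$ belongs to it is determined by $D_{t-1}$.

The *overflow* of epoch $j$ is the vector with entries $(N_{\tau_j}(a)-2N_{\tau_{j-1}}(a)-b)_+$. An arm with positive overflow already satisfied (1) at time $\tau_j-1$, so there are at most $k$ such arms. The overflow therefore lies in the set $\mathcal G$ of nonnegative integer vectors with at most $k$ nonzero entries and sum at most $H$. We have
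$$G:=|\mathcal G|\le(1+AH)^k\le T^{2k}.$$

An algorithm that visits the arms in turn, pulling each $b$ times, uses up $r$ epochs in $r(k+1)b$ steps, provided that it has enough arms. For Thompson sampling, the number of steps grows quadratically in $r$.

**Lemma 7 (Quadratic progress).** There is a universal constant $c_0>0$ such that, for every prior, Thompson sampling satisfies
$$\tau_r\ge\min\{H,H_0\},\qquad H_0:=\frac{c_0\,r^2(k+1)L}{A\log^3T},$$
with probability at least $1-T^{-2}$.

**The learner.** Round $j$ selects the parameter $\theta_j$ used in epoch $j$.

1. *Collect.* In each of $n$ environments, play $\pi_{\theta_1},\dots,\pi_{\theta_{j-1}}$ in their respective epochs. Draw $g\in\mathcal G$ uniformly, and pull each arm $a$ another $N_{\tau_{j-1}}(a)+b+g(a)$ times. This takes at most $3H+Ab\le L$ steps. Any remaining steps are ignored.

2. *Replay.* For each $\theta$ and each trajectory, simulate epoch $j$ with $\pi_\theta$, starting from $D_{\tau_{j-1}}$. Each simulated pull reads the next unused logged reward of that arm. Accept the replay if it completes the epoch with overflow exactly $g$.

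3. *Select.* Let $\mathcal L_\theta(\theta')$ be the sum of $\log\pi_{\theta'}(a^*\mid D_{t-1})$ over the steps of epoch $j$ in all accepted replays of $\theta$. Choose
$$\theta_j\in\arg\min_\theta\ \mathrm{gap}(\theta),\qquad \mathrm{gap}(\theta):=\max_{\theta'}\mathcal L_\theta(\theta')-\mathcal L_\theta(\theta).$$

Thus $\theta_j$ nearly maximizes the DPT log-likelihood on its own rollouts. Let $\bar\pi$ be the $H$-step algorithm that plays $\pi_{\theta_j}$ in epoch $j\le r$ and plays arbitrarily afterwards.

**Proposition 8 (Imitation without a distribution ratio).** Let Assumption A hold, and let $H\le\lceil H_0\rceil$. With probability at least $1-\delta$, the total variation distance between the laws of $(\mu,D_H)$ under $\bar\pi$ and $\mathrm{TS}_\Lambda$ is at most
$$2H\sqrt{r\Big(\frac{G\log(2r\mathcal N/\delta)}{n}+\varepsilon\Big)}+T^{-2}.$$

The output $\widehat\pi$ of Theorem 3 runs $\bar\pi$ and clears its context every $H$ steps.

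## 5 Conclusions

In Bernoulli bandits, distribution shift multiplies the regret of Thompson sampling by $\widetilde\Theta(1+AT/(Lr^2\log n))$ in the worst case. Stationarity does not remove the exponential cost of one-round pretraining. It does make retraining more effective: the optimal action stays fixed along a trajectory, so its posterior is a martingale, and this limits how often Thompson sampling can move to new arms.

## A Limitation and discussion

**Range of the result.** The bounds differ by a factor of order $\log^7T$, and we have not optimized the polynomial threshold on $n$. The upper bound does not cover more arms than time steps, changing action sets, or Markov decision processes.

**The hard priors.** They have high-order dependence between arms, and their guide environments have nearly tied means. Product priors may be much easier. We bound the size of the class of their Thompson samplers, but do not construct small transformers for them.

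**The learner.** The upper bound is statistical, and we do not claim that the selection step is efficient. The output switches among $r$ models. Assumption A holds uniformly over histories, so it is stronger than the averaged realizability assumption of Lin, Bai and Mei.

**Access to environments.** The learner sees trajectories and labels only. A simulator that reveals $\mu$ amounts to unlimited $L$, and then one round suffices.

## B Technical preliminaries

We use three standard facts.

- *Maximal inequality.* A nonnegative martingale started at $p$ reaches the level $z>0$ with probability at most $p/z$.
- *Azuma–Hoeffding inequality.* A sum of $v$ adapted variables in $[-1,1]$ exceeds the sum of their conditional means by $z$ or more with probability at most $e^{-z^2/(2v)}$. The same bound holds for the lower tail.
- *Maclaurin's inequality.* The product over a uniformly random $k$-subset of a list of nonnegative numbers has expectation at most the $k$-th power of their average.

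**Lemma 9.** Let $B_t\in\{0,1\}$ be adapted, with conditional means $\nu_t$. For a fixed interval $I$ and $\lambda>0$, each of the inequalities
$$\sum_{t\in I}B_t\le2\sum_{t\in I}\nu_t+\lambda,\qquad \sum_{t\in I}\nu_t\le2\sum_{t\in I}B_t+2\lambda$$
fails with probability at most $e^{-\lambda}$.

*Proof.* Conditionally on the past, $\mathbb Ee^{B_t}=1+(e-1)\nu_t\le e^{2\nu_t}$ and $\mathbb Ee^{-B_t}=1-(1-1/e)\nu_t\le e^{-\nu_t/2}$. Hence $\exp\sum_I(B_t-2\nu_t)$ and $\exp\sum_I(\nu_t/2-B_t)$ have mean at most one. Apply Markov's inequality. ∎

## C Proofs for the lower bound

Appendix C.1 computes the posterior. Appendices C.2 and C.3 prove the two lemmas of Section 4.1, and Appendices C.4 and C.5 combine them.

### C.1 The posterior

Fix an algorithm. Let $\mathbb P_0$ be the law of its history $D$ in the base environment $\mu^x$, with $x$ uniform. Let $Q_D$ be the corresponding posterior of $x$.

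A pull of $(i,\xi)$ with reward $R$ gives the *signal* $Z=\xi(2R-1)$, whose likelihood is $(1+\gamma x_iZ)/2$. Let $Y_i$ be the sum of the signals from pair $i$, and let $\alpha=\operatorname{artanh}\gamma\in[\gamma,2\gamma]$. Then $Q_D$ is a product measure, with
$$Q_D(x_i=\xi)\propto e^{\alpha\xi Y_i},\qquad \mathbb E_{Q_D}x_i=\tanh(\alpha Y_i). \tag{2}$$

Let $\ell_D(a)$ be the likelihood ratio of the rewards observed at arm $a$, raised against not raised. For a prize arm it compares the means $1/2+\Delta$ and $1/2$. For a pair arm it compares $(1+\gamma)/2+\eta$ and $(1+\gamma)/2$. Under $\Lambda_{\sigma,\omega}$ we have
$$\mathbb P(D,\ a^*=a)=\tfrac12\,\mathbb P_0(D)\,W_D(a),$$
where spare arms have weight zero and
$$W_D(w)=Q_D(f(x)=w)\,\ell_D(w),\qquad W_D(i,\xi)=\frac{Q_D(i\in S(x))\,Q_D(x_i=\xi)}{mK}\,\ell_D(i,\xi). \tag{3}$$
The second formula uses the fact that the event $i\in S(x)$ depends only on layers before that of $i$. It is therefore independent of $x_i$ under $Q_D$. Thompson sampling picks arms with probabilities proportional to $W_D$.

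### C.2 Proof of Lemma 5

Each pull changes $\ell_D(i,\xi)$ by a factor within $1\pm2\gamma/T$. So $\ell_D(i,\xi)\in[1/2,2]$ for histories of length at most $T$. Since $|S(x)|=mK$, the total weight of the pair arms also lies in $[1/2,2]$. Writing $p_t$ for the action probabilities of Thompson sampling, we obtain
$$p_t(w)\le2\,p_t(\text{pair arms})\,Q_{D_{t-1}}(f(x)=w)\,\ell_{D_{t-1}}(w). \tag{4}$$

Fix an environment in the support of the prior, with bit vector $x^\circ$. Write $S_j^\circ=S_j(x^\circ)$, $S^\circ=S(x^\circ)$ and $w^\circ=f(x^\circ)$. If $x$ agrees with $x^\circ$ on $S_1^\circ,\dots,S_{j-1}^\circ$, then $S_j(x)=S_j^\circ$. If it agrees on all of $S^\circ$, then $S(x)=S^\circ$ and $f(x)=w^\circ$.

Both $Q_D$ and the pair weights depend only on the pulls of pair arms. We may therefore generate Thompson sampling from two independent sources:

- a *pair process* of $T$ steps, which pulls only pair arms, in proportion to their weights;
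- a list of $T$ independent rewards for each prize arm.

At each time, Thompson sampling uses fresh randomness to decide whether to execute the next step of the pair process or to read the next reward of some prize arm.

Let $F_u$ be the history of the pair process after $u$ steps. Define
$$\mathrm{err}_u=Q_{F_u}(x\text{ differs from }x^\circ\text{ somewhere on }S^\circ),\qquad s=\lceil32\gamma^{-2}\log T\rceil,\qquad \Gamma=33m^2Ks.$$
We use three claims, proved below.

- **Step 1.** In every environment, $\mathbb E\sum_{u<T}\mathrm{err}_u\le\Gamma$.
- **Step 2.** In every environment, the expected number of pulls of prize arms other than $w^\circ$ is at most $C\Gamma\log T$.
- **Step 3.** In a guide environment, the expected number of pulls of $w^\circ$ is at most $s+1$. The expected total number of pulls of the arms $(i,-x_i^\circ)$ is at most $4\Gamma$.

In a guide environment, the remaining pulls go to arms $(i,x_i^\circ)$ and cost at most $\eta T\le\Delta$ in total. So Steps 2 and 3 bound the regret there by $C\Delta\Gamma\log T$.

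In prize environments, Step 2 leaves only the pulls of pair arms to be counted. Now average over the prior. Given $D_{t-1}$, the arms $a_t$ and $a^*$ are independent and identically distributed. Therefore
$$\sum_t\mathbb P(a^*\text{ is a prize arm},\ a_t\text{ is a pair arm})=\sum_t\mathbb P(a^*\text{ is a pair arm},\ a_t\text{ is a prize arm}).$$
The right side is at most $C\Gamma\log T$ by Steps 2 and 3. All gaps are at most $2\Delta$, so the regret is at most $C\Delta\Gamma\log T$, as claimed.

**Proof of Step 1.** In the pair process, each signal from pair $i$, multiplied by $x_i^\circ$, has conditional mean at least $\gamma$. Fix $v\ge s$. By the Azuma–Hoeffding inequality, the probability that pair $i$ receives a $v$-th pull and has $x_i^\circ Y_i\le\gamma v/2$ just after it is at most $e^{-\gamma^2v/8}\le T^{-4}$. Take a union bound over $i$ and $v$, and apply (2). Except with probability $T^{-2}$, every pair with at least $s$ pulls satisfies
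$$Q_{F_u}(x_i\ne x_i^\circ)\le e^{-\gamma^2s}\le T^{-32}. \tag{5}$$
Next apply the second inequality of Lemma 9, with $\lambda=5\log T\le s$, to every pair and every interval of steps. All these inequalities hold except with probability $T^{-2}$. Assume that neither exception occurs.

Let *stage $j$* be the interval of steps that begin with every pair of $S_1^\circ,\dots,S_{j-1}^\circ$ pulled at least $s$ times, and some pair of $S_j^\circ$ pulled fewer than $s$ times. During this stage, (5) gives $Q_{F_u}(S_j(x)=S_j^\circ)\ge1/2$. By (3), each pair of $S_j^\circ$ has weight at least $1/(4mK)$, so it is pulled with probability at least $1/(8mK)$ at every step.

Some pair of $S_j^\circ$ is pulled at most $s$ times in the stage. By Lemma 9, the stage therefore has length at most $8mK(2s+2\lambda)\le32mKs$. Outside the $m$ stages, (5) gives $\mathrm{err}_u\le T^{-31}$. Including the two exceptional events,
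$$\mathbb E\sum_{u<T}\mathrm{err}_u\le32m^2Ks+T^{-30}+2/T\le\Gamma.$$

**Proof of Step 2.** For $w\ne w^\circ$, let $\bar\ell(w)$ be the largest likelihood ratio along the reward list of $w$. This arm has mean $1/2$, so the maximal inequality gives $\mathbb P(\bar\ell(w)>z)\le1/z$. Consequently,
$$\mathbb E\min\{\bar\ell(w),T^2\}\le1+2\log T.$$
Also, the probability that some $w\neq w^\circ$ has $\bar\ell(w)>T^2$ is at most $1/T$. Times at which one of these likelihood ratios exceeds $T^2$ thus contribute at most one pull in expectation.

At all other times, sum (4) over $w\ne w^\circ$. Inside the expectation we may replace $p_t(\text{pair arms})$ by the indicator that $a_t$ is a pair arm, because the other factors are determined by $D_{t-1}$. Each step of the pair process is executed at most once. So the expected number of pulls is at most
$$1+2\,\mathbb E\sum_{u<T}\sum_{w\ne w^\circ}Q_{F_u}(f(x)=w)\min\{\bar\ell(w),T^2\}\le1+2(1+2\log T)\Gamma.$$
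The last inequality uses the independence of the two sources, the bound $Q_{F_u}(f(x)\ne w^\circ)\le\mathrm{err}_u$, and Step 1.

**Proof of Step 3.** In a guide environment, $w^\circ$ has mean $1/2$. Let $\ell_v$ be the likelihood ratio of its first $v$ rewards. Since $\Delta\ge\gamma$, for $v\ge s$ we have
$$\mathbb E\sqrt{\ell_v}=\Big(\frac{\sqrt{1+2\Delta}+\sqrt{1-2\Delta}}2\Big)^v\le e^{-v\Delta^2/2}\le T^{-16}.$$
When $w^\circ$ has been pulled $v$ times, (4) gives $p_t(w^\circ)\le\min\{1,2\ell_v\}\le\sqrt{2\ell_v}$. Summing over $t\le T$ and $s\le v\le T$ shows that the expected number of pulls after the first $s$ is at most one.

By (3), the arms $(i,-x_i^\circ)$ have total weight at most
$$\frac2{mK}\,\mathbb E_{Q_{F_u}}\big|\{i\in S(x):x_i\ne x_i^\circ\}\big|\le2\,\mathrm{err}_u.$$
The pair process therefore picks one of them with probability at most $4\,\mathrm{err}_u$. Step 1 completes the proof. ∎

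### C.3 Proof of Lemma 6

The joint law under $\Lambda_\sigma^j$ is given by (3) with two replacements. The factor $Q_D(f(x)=w)$ becomes $2^{-q}$. For $i$ in a layer after $j$, the factor $Q_D(i\in S(x))$ becomes $2^{-d}$.

Put $\beta_i=|\tanh(\alpha Y_i)|$. Let $\beta^*$ be the maximum of $\prod_{i\in B}\beta_i$ over the blocks $B$ in layers $j,\dots,m$.

Take $j'\ge j$, and condition $Q_D$ on the bits in the layers before $j'$. This fixes $z_{j'}$. The coordinates of $y_{j'}$ are then independent, with means at most $\beta^*$ in absolute value. So the law of $y_{j'}$ under $Q_D$ is within total variation distance $q\beta^*$ of uniform. Each replaced factor is the probability of an event determined by one such $y_{j'}$, and its replacement is the uniform probability of that event. Hence each factor changes by at most $q\beta^*$.

Let $\mathbb P_a$ be the law of $D_L$ when arm $a$ is raised and $x$ is uniform, conditioned on $x_i=\xi$ if $a=(i,\xi)$. Explicitly,
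$$\mathbb P_w(D)=\mathbb P_0(D)\,\ell_D(w),\qquad \mathbb P_{(i,\xi)}(D)=2\,\mathbb P_0(D)\,Q_D(x_i=\xi)\,\ell_D(i,\xi).$$
These laws do not depend on $\sigma$. The two joint probabilities of $(D,a)$ differ by at most $q\beta^*\mathbb P_a(D)$. So the total variation distance is at most $q\sum_a\mathbb E_a\beta^*$.

At least $P/2$ pairs lie outside the first $j-1$ layers, because $j\le r=m/2$. Let $\bar\beta$ be the average of $\beta_i$ over these pairs. Each of the at most $A$ remaining blocks is a uniformly random $k$-subset of them. Maclaurin's inequality gives, for each fixed $D$,
$$\mathbb E_\sigma\beta^*\le A\bar\beta^{\,k},\qquad\text{where}\quad \bar\beta\le\min\Big\{1,\ \frac{4\gamma}P\sum_i|Y_i|\Big\}. \tag{6}$$

It remains to bound $\sum_i|Y_i|$ for an arbitrary adaptive context algorithm. Fix the environment and signs $\zeta\in\{\pm1\}^P$. Then $\sum_i\zeta_iY_i$ is a sum of $L$ adapted terms in $[-1,1]$, with conditional means at most $\gamma+2\eta\le2\gamma$. The Azuma–Hoeffding inequality and a union bound over $\zeta$ give
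$$\mathbb P_a\Big(\sum_i|Y_i|>2\gamma L+2\sqrt{LP}\Big)\le2^Pe^{-2P}\le e^{-k}.$$
Since $P>A/8$, we have $\gamma^2L/P\le8\cdot10^{-4}$. Outside the displayed event, (6) therefore gives
$$\bar\beta\le8\big(\gamma^2L/P+\gamma\sqrt{L/P}\big)<1/e.$$
Thus $\mathbb E_a\bar\beta^{\,k}\le2e^{-k}$. The expected distance is at most $qA^2\cdot2e^{-k}\le2A^3e^{-k}$. ∎

### C.4 Proof of Theorem 2

The family $\{\Lambda_{\sigma,\omega}\}$ has at most $P!\,2^q\le A^A$ members. Substituting the parameters into Lemma 5 gives
$$\mathrm{Reg}_\Lambda(\mathrm{TS}_\Lambda)\le C\sqrt{\frac AT}\cdot r^2\log n\cdot\frac LA\cdot\log^3T=\frac{C\log^3T}{\phi}\sqrt{AT}.$$
This proves (a).

For (b), draw $(\sigma,\omega)$ uniformly. We compare the real experiment with an *ideal* experiment, in which the environments of round $j$ are drawn from $\Lambda_\sigma^j$.

**The two experiments are close.** In the ideal experiment, the data before round $j$ depend on $(\sigma,\omega)$ only through $\sigma_{\le j-1}$. Condition on these data, the learner's randomness, $\omega$ and $\sigma_{\le j-1}$. The context algorithms of round $j$ are then fixed, and the rest of $\sigma$ is uniform. So Lemma 6 applies to each of them.

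Couple the two experiments round by round for as long as their data agree. The probability that they ever disagree is at most $2rnA^3e^{-k}\le1/64$.

**The ideal learner has large regret.** We follow the argument of Auer et al. (2002). In the ideal experiment, $\omega$ is independent of $(\sigma,\widehat\pi)$. Deploy $\widehat\pi$ in a prize environment drawn from $\Lambda_{\sigma,\omega}$. Given $\sigma$, $\widehat\pi$ and $x$, the raised arm is uniform among the prize arms.

Let $\mathbb E_x$ refer to $\mu^x$, and let $\mathbb E_{x,w}$ refer to $\mu^x$ with arm $w$ raised. The relative entropy of $\mathrm{Bern}(1/2)$ with respect to $\mathrm{Bern}(1/2+\Delta)$ is $-\frac12\log(1-4\Delta^2)\le4\Delta^2$. By the chain rule and Pinsker's inequality,
$$\mathbb E_{x,w}N_T(w)\le\mathbb E_xN_T(w)+T\sqrt{2\Delta^2\,\mathbb E_xN_T(w)}.$$
By Jensen's inequality and $2^q>A/4\ge4$, the average of the right side over $w$ is at most
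$$T2^{-q}+T\sqrt{2\Delta^2T2^{-q}}\le T/4+T/\sqrt{32}\le T/2.$$
Every other pull costs at least $\Delta-\gamma/2\ge\Delta/2$, and prize environments have probability $1/2$. So the average regret in the ideal experiment is at least $\Delta T/8$.

Regret never exceeds $2\Delta T$, and the experiments disagree with probability at most $1/32$. Hence the average regret in the real experiment is at least $\Delta T/16=\sqrt{AT}/256$. Some prior in the family attains at least this average. ∎

### C.5 Proof of Proposition 4

Use the family with $r=1$ and $\eta=\min\{\gamma/(2T),1/(64nL)\}$. Part (a) is unchanged.

In the ideal experiment, generate every environment as follows: draw $x$ uniformly, and with probability $1/2$ raise a uniformly random prize arm. Otherwise raise nothing. For any context algorithm, the resulting law of $D_L$ is within total variation distance $L\eta$ of its law under $\Lambda_\sigma^1$.

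All ideal data are independent of $(\sigma,\omega)$. So Lemma 6 with $j=1$ applies to every trajectory, however its context algorithm was chosen. The real and ideal experiments can be coupled to disagree with probability at most $n(2A^3e^{-k}+L\eta)\le1/32$. The rest of Appendix C.4 applies without change. ∎

## D Proofs for the upper bound

In this section, $p_t(a)=\mathrm{TS}_\Lambda(a\mid D_{t-1})$.

### D.1 Proof of Lemma 7

Run Thompson sampling for $H$ steps, and put $\bar p(a)=\max_{t\le H}p_t(a)$.

**Step 1: the peak probabilities have a small sum.** Let $V_t=\sum_a\max_{u\le t}p_u(a)$. This process starts at one, is nondecreasing, and has increments at most one.

Each $p_t(a)$ is a martingale. For a stopping time $\zeta\le H$, the maximal inequality gives
$$\mathbb E[V_H-V_\zeta\mid D_{\zeta-1}]\le\sum_a\int_{p_\zeta(a)}^1\frac{p_\zeta(a)}z\,dz=\sum_ap_\zeta(a)\log\frac1{p_\zeta(a)}\le\log A.$$
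Put $v=1+2\log A$, and let $i\ge0$ be an integer. When $V$ first exceeds $1+iv$, it is at most $2+iv$. To exceed $1+(i+1)v$, it must then grow by more than $2\log A$. By Markov's inequality, this has conditional probability at most $1/2$.

It follows that $\mathbb P(V_H>1+iv)\le2^{-i}$. Taking $i=\lceil3\log_2T\rceil$, we obtain
$$\sum_a\bar p(a)\le C\log^2T \tag{7}$$
except with probability $T^{-3}$.

**Step 2: frequent pulls require a high peak.** Apply the first inequality of Lemma 9, with $\lambda=6\log T\le b/2$, to every arm and every interval $I\subseteq[H]$. Except with probability $T^{-3}$, every arm $a$ pulled at least $b$ times in an interval $I$ satisfies
$$\bar p(a)\ge\frac b{4|I|}. \tag{8}$$

**Step 3: counting epochs.** Assume (7) and (8), and suppose that $\tau_r<H$. Each of the first $r$ epochs then ends with $k+1$ arms satisfying (1). Each such arm is pulled at least $b$ times in that epoch, and its value of $N_t(a)+b$ at least doubles. So a given arm plays this role in at most $\log_2(1+H/b)\le\log_2T$ epochs.

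Sum (8) over these arms and epochs. With the Cauchy–Schwarz inequality and (7), this gives
$$\frac{(k+1)b}4\cdot\frac{r^2}{\tau_r}\le\frac{(k+1)b}4\sum_{j=1}^r\frac1{\tau_j-\tau_{j-1}}\le\log_2T\sum_a\bar p(a)\le C\log^3T.$$
Since $b\ge L/(8A)$, we conclude that $\tau_r\ge H_0$ for a suitable $c_0$. The total failure probability is at most $2T^{-3}\le T^{-2}$. ∎

### D.2 Proof of Proposition 8

Fix a round $j$ and condition on the earlier rounds. Let $\mathbb E_\theta$ refer to a fresh environment in which $\pi_{\theta_1},\dots,\pi_{\theta_{j-1}},\pi_\theta$ are played in epochs $1,\dots,j$. Let $I_t$ indicate that step $t$ lies in epoch $j$. Define
$$\mathcal E_j(\theta)=\mathbb E_\theta\sum_{t=1}^HI_t\,\mathrm D_{\rm H}^2\big(p_t,\pi_\theta(\cdot\mid D_{t-1})\big),\qquad \mathrm D_{\rm H}^2(p,p')=\sum_a\Big(\sqrt{p(a)}-\sqrt{p'(a)}\Big)^2.$$

**Step 1: accepted replays are unbiased.** Give each arm an infinite list of independent rewards, of which the log reveals a prefix. On these lists the replay of $\theta$ always completes, and it has the law underlying $\mathbb E_\theta$.

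This complete replay and its label are independent of $g$, and its overflow lies in $\mathcal G$. If the overflow equals $g$, the log contains every reward that the replay needs. So the actual replay is accepted exactly when this equality holds. Acceptance therefore has probability $1/G$ and is independent of the complete replay and its label.

**Step 2: each round fits its epoch.** Fix $\theta,\theta'$ and $\lambda\in\{1,1/2\}$, and put
$$X_t=\Big(\frac{\pi_{\theta'}(a^*\mid D_{t-1})}{\pi_{\theta^*}(a^*\mid D_{t-1})}\Big)^\lambda,\qquad M_t=\mathbb E_\theta[X_t\mid D_{t-1}].$$
By convexity,
$$\exp\Big(\frac1H\sum_{t=1}^HI_t\log X_t\Big)\le1+\frac1H\sum_{t=1}^HI_t(X_t-1).$$
The indicator $I_t$ is determined by $D_{t-1}$, and the $n$ trajectories are independent. Step 1 and the bound $1+z\le e^z$ therefore give
$$\mathbb E\exp\Big(\frac\lambda H\big[\mathcal L_\theta(\theta')-\mathcal L_\theta(\theta^*)\big]\Big)\le\exp\Big(\frac n{GH}\,\mathbb E_\theta\sum_tI_t(M_t-1)\Big). \tag{9}$$

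Given $D_{t-1}$, the label has law $p_t$. For $\lambda=1$, Assumption A gives $M_t\le e^\varepsilon\le1+2\varepsilon$. For $\lambda=1/2$ and $\theta'=\theta$, it gives
$$M_t\le e^{\varepsilon/2}\sum_a\sqrt{p_t(a)\,\pi_\theta(a\mid D_{t-1})}\le1+\varepsilon-\tfrac12\mathrm D_{\rm H}^2\big(p_t,\pi_\theta(\cdot\mid D_{t-1})\big).$$

Put $\iota=\log(2r\mathcal N/\delta)$. Apply Markov's inequality to (9) in $2\mathcal N$ cases: with $\lambda=1$ and $\theta=\theta^*$ for each $\theta'$, and with $\lambda=1/2$ and $\theta'=\theta$ for each $\theta$. With probability at least $1-\delta/r$, we obtain
$$\mathrm{gap}(\theta^*)\le H\iota+\frac{2Hn\varepsilon}G$$
and, for all $\theta$,
$$-\mathrm{gap}(\theta)\le\mathcal L_\theta(\theta)-\mathcal L_\theta(\theta^*)\le2H\iota+\frac nG\big(2H\varepsilon-\mathcal E_j(\theta)\big).$$
Since $\mathrm{gap}(\theta_j)\le\mathrm{gap}(\theta^*)$, it follows that
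$$\mathcal E_j(\theta_j)\le4H\Big(\frac{G\iota}n+\varepsilon\Big). \tag{10}$$
By a union bound, (10) holds in all $r$ rounds with probability at least $1-\delta$.

**Step 3: joining the epochs.** Run $\bar\pi$ and Thompson sampling in the same environment. While their histories agree, couple their actions maximally and give equal actions the same reward.

Total variation distance is at most $\mathrm D_{\rm H}$. By the Cauchy–Schwarz inequality, the probability of a disagreement during the first $r$ epochs is therefore at most
$$\mathbb E_{\bar\pi}\sum_{t\le\tau_r}\mathrm D_{\rm H}\big(p_t,\bar\pi(\cdot\mid D_{t-1})\big)\le\sqrt{H\sum_{j=1}^r\mathcal E_j(\theta_j)}.$$
If no such disagreement occurs and Thompson sampling has $\tau_r=H$, the two trajectories coincide. Since $\tau_r$ is an integer and $H\le\lceil H_0\rceil$, Lemma 7 shows that $\tau_r<H$ has probability at most $T^{-2}$. Substituting (10) proves the proposition. ∎

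### D.3 Proof of Theorem 3

Choose
$$k=\Big\lfloor\frac{\log n}{4\log T}\Big\rfloor,\qquad H=\min\{T,\lfloor L/4\rfloor,\lceil H_0\rceil\},\qquad\delta=\frac1{2T}.$$
Then $G\le\sqrt n$. Since $r,H\le T$, the distance in Proposition 8 is at most
$$2T^{3/2}\sqrt{\frac{\log(4T^2\mathcal N)}{\sqrt n}+\varepsilon}+T^{-2}\le\frac1{4T},$$
by the hypotheses on $n$ and $\varepsilon$.

Let $\widehat\pi$ restart $\bar\pi$ with an empty context every $H$ steps. Jointly with $\mu$, every complete segment has the same law as the first. Regret is nondecreasing in the horizon and is at most $H$ on a segment. So on the event of Proposition 8,
$$\mathrm{Reg}_\Lambda(\widehat\pi)\le\Big\lceil\frac TH\Big\rceil\Big(\mathrm{Reg}_\Lambda(\mathrm{TS}_\Lambda)+\frac H{4T}\Big)\le\Big\lceil\frac TH\Big\rceil\mathrm{Reg}_\Lambda(\mathrm{TS}_\Lambda)+\frac12.$$
The complementary event adds at most $T\delta=1/2$ to the expected regret.

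Finally, $\lfloor L/4\rfloor\ge T/5$ and $k+1\ge\log n/(4\log T)$. Hence
$$\Big\lceil\frac TH\Big\rceil\le\max\Big\{5,\ 1+\frac T{H_0}\Big\}\le5+C\phi\log^4T.\qquad ∎$$
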